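# The critical Wasserstein order of a translation invariant MMD on $\mathbb R^d$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modeste and Dombry (2024) proved that convergence for the maximum mean discrepancy (MMD) of the Energy Kernel of order $\alpha$ implies Wasserstein convergence of every order $\beta<\alpha$. We find the corresponding threshold for every continuous characteristic kernel with a translation invariant MMD. If $\gamma$ is the variogram, the threshold is the lower growth exponent of $(4\gamma(x)-\gamma(2x))^{1/2}$. At the threshold we give an optimal integral test, and a necessary and sufficient test for regular kernels, which include all isotropic kernels in dimension $d\ge2$. We also show that no translation invariant MMD metrizes a Wasserstein space of any positive order, and we describe MMD convergence exactly for kernels of energy type. The main tool is a moment inequality valid for all spectral measures.

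**Keywords:** Maximum Mean Discrepancy, translation invariance, variogram, Wasserstein distance, moment inequality.

## 1 Introduction

**Background.** An MMD compares two probability measures through their mean embeddings in a reproducing kernel Hilbert space (RKHS), and is easy to estimate from samples (Gretton et al., 2012). When it serves as a loss, one wants to know what a small value guarantees. An unbounded kernel may force moments to converge, and hence give convergence for a Wasserstein distance $W_\beta$. We ask for which orders $\beta$ this happens.

**Related works.** For bounded kernels, the link with weak convergence is studied by Sriperumbudur et al. (2010) and Simon-Gabriel et al. (2023). Barp et al. (2024) and Kanagawa et al. (2022) obtain tightness and control of moments from suitable dominating functions in the RKHS, with a focus on Stein kernels.

Our starting point is Modeste and Dombry (2024), who describe all translation invariant MMDs. Their Theorem 13 concerns the MMD $d_\alpha$ of the Energy Kernel $|x|^{2\alpha}+|y|^{2\alpha}-|x-y|^{2\alpha}$, $0<\alpha<1$. It states that $W_\alpha$-convergence implies $d_\alpha$-convergence, which implies $W_\beta$-convergence for $\beta<\alpha$. They also show that no translation invariant MMD metrizes $W_\beta$ for $\beta\geq1$, and conjecture that $d_\alpha$ does not metrize $W_\alpha$. Rosenzweig et al. (2026, Example A.5) confirmed this conjecture. Desai et al. (2026, Lemma 3.4) bound the moments of order less than $\alpha$ on $d_\alpha$-bounded sets. These results on orders below one concern the Energy Kernel, whose spectral measure is homogeneous and isotropic. Here the spectral measure may be anisotropic, lacunary or purely atomic.

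**Main contributions.**

- For every continuous characteristic kernel with a translation invariant MMD, we compute the critical order below which MMD convergence implies Wasserstein convergence (Theorem 7).
- We treat the critical order itself by an integral test that cannot be weakened (Proposition 8). For regular kernels we obtain a necessary and sufficient test.
- No translation invariant MMD metrizes $W_\beta$, for any $\beta>0$ (Corollary 6).
- When $\gamma(x)\asymp|x|^{2\alpha}$, we replace the two implications of Modeste and Dombry by an equivalence (Theorem 9).
- We prove a non asymptotic moment inequality for all spectral measures, with an explicit constant (Theorem 10).

**Structure of the paper.** Section 2 recalls the spectral representation and introduces the second difference of the variogram. Section 3 states the results and Section 4 concludes. Section 5 contains the proofs.

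**Notation.** The Euclidean norm is $|x|$ and the canonical basis is $(e_l)$. We write $\mathcal P$ for the Borel probability measures on $\mathbb R^d$, $\mathcal P^\beta$ for those with a finite moment of order $\beta$, and $\hat\mu$ for the characteristic function of $\mu$. We set
$$q(x,\xi)=1-\cos(x\cdot\xi),\qquad A_j=\{x:2^j\le|x|<2^{j+1}\},\quad j\ge0.$$
The relation $u\asymp v$ means that $u/v$ stays between two positive constants for large arguments. The constants $c,C>0$ may change from line to line. They may depend on the kernel and on the exponents, but not on the measures being compared.

## 2 Translation invariant MMDs and their variograms

### 2.1 Preliminary: spectral representation

The following facts come from Modeste and Dombry (2024, Corollary 5 and Propositions 7–9). A continuous kernel whose MMD is translation invariant defines the same MMD on probability measures as a kernel
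$$k(x,y)=\int(1-e^{ix\cdot\xi})(1-e^{-iy\cdot\xi})\,\Lambda(d\xi)+x^T\Sigma y.\tag{1}$$
Here $\Sigma$ is symmetric positive semi-definite, and $\Lambda$ is a symmetric nonnegative measure on $\mathbb R^d\setminus\{0\}$ with $\int(1\wedge|\xi|^2)\,d\Lambda<\infty$. From now on $k$ has the form (1). We write $\langle\cdot,\cdot\rangle_\Lambda$ and $\|\cdot\|_\Lambda$ for the inner product and norm of $L^2(\Lambda)$. The variogram is
$$\gamma(x)=\tfrac12k(x,x)=\int q(x,\xi)\,\Lambda(d\xi)+\tfrac12x^T\Sigma x.$$
A finite signed measure $\mu$ with $\int\sqrt\gamma\,d|\mu|<\infty$ has a mean embedding $K(\mu)$ in the RKHS, and
$$\|K(\mu)\|^2=\iint k\,d\mu\,d\mu=\|\mu(\mathbb R^d)-\hat\mu\|_\Lambda^2+\Big|\int\Sigma^{1/2}x\,\mu(dx)\Big|^2.\tag{2}$$
Let $\mathcal P_k$ be the set of probability measures with this integrability property. The MMD is $d_k(\mu,\nu)=\|K(\mu)-K(\nu)\|$. It is a distance on $\mathcal P_k$ if and only if $\operatorname{supp}\Lambda=\mathbb R^d$, and $k$ is then called *characteristic*. Note that $K(\delta_0)=0$.

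### 2.2 The second difference of the variogram

The central quantity is the MMD between a point mass and its symmetric splitting,
$$D(x)=d_k\big(\tfrac12(\delta_x+\delta_{-x}),\delta_0\big).$$
By (2) and the double angle formula,
$$D(x)^2=\|q(x,\cdot)\|_\Lambda^2=2\gamma(x)-\tfrac12\gamma(2x).\tag{3}$$
We also use the nondecreasing functions
$$G(r)=\|1\wedge r|\xi|\|_\Lambda,\qquad H(r)=\|(1\wedge r|\xi|)^2\|_\Lambda.$$
From these definitions and the bound $q(x,\xi)\le 2(1\wedge|x||\xi|)^2$, we get
$$D(x)\le2H(|x|),\qquad H(2r)\le4H(r),\qquad H(r)\le G(r)\le rG(1)\quad(r\ge1).\tag{4}$$

**Definition 1.** The kernel $k$ is *regular* if $D(x)\ge cH(|x|)$ for all large $|x|$. It is of *energy type* $\alpha\in(0,1)$ if $\gamma(x)\asymp|x|^{2\alpha}$.

**Lemma 2.** *The kernel is regular in each of the following cases:*

*i) $d\ge2$ and $\Lambda$ is rotation invariant;*

*ii) $d=1$ and $\Lambda$ has a density that is nonincreasing in $|\xi|$;*

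*iii) $k$ is of energy type $\alpha$. In this case $\Sigma=0$ and $G(r)\asymp H(r)\asymp r^\alpha$.*

## 3 Controlling Wasserstein distances with MMD

### 3.1 Background on Wasserstein spaces

For $\beta>0$, $W_\beta$ is the optimal transport cost for $|x-y|^\beta$, raised to the power $1\wedge\beta^{-1}$. We let $W_0$ be the cost for $1\wedge|x-y|$, which metrizes weak convergence on $\mathcal P^0=\mathcal P$.

By Villani (2003, Theorem 7.12), $W_\beta(\mu_n,\mu)\to0$ if and only if $\mu_n\to\mu$ weakly and $\lim_{R}\limsup_n\int_{|x|\ge R}|x|^\beta d\mu_n=0$. With Prokhorov's theorem, it follows that $\mathcal T\subset\mathcal P$ is a relatively compact subset of $(\mathcal P^\beta,W_\beta)$ whenever
$$\lim_{R\to\infty}\sup_{\mu\in\mathcal T}\int_{|x|\ge R}|x|^\beta\,\mu(dx)=0.\tag{5}$$

**Definition 3.** We say that $d_k$ *controls* $W_\beta$ if $\mathcal P_k\subset\mathcal P^\beta$ and, for $\mu_n,\mu\in\mathcal P_k$, $d_k(\mu_n,\mu)\to0$ implies $W_\beta(\mu_n,\mu)\to0$. Control of $d_k$ by $W_\beta$ is defined symmetrically. If both hold, $d_k$ *metrizes* $W_\beta$.

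### 3.2 A dual criterion and some negative answers

We begin with an abstract criterion. Its second condition is of the dominating function type used by Barp et al. (2024) and Kanagawa et al. (2022).

**Proposition 4.** *Let $k$ be characteristic and $\beta>0$. The following are equivalent:*

*i) $d_k$ controls $W_\beta$;*

*ii) there is a nonnegative $g\in L^2(\Lambda)$ with $\langle q(x,\cdot),g\rangle_\Lambda\ge|x|^\beta$ for all $|x|\ge1$;*

*iii) every $d_k$-bounded set $\mathcal T\subset\mathcal P_k$ satisfies (5).*

*The implication from iii) to i) also holds for $\beta=0$.*

There are two explicit obstructions to control.

**Proposition 5.** *Let $k$ be characteristic and $\beta>0$. If $d_k$ controls $W_\beta$, then $|x|^\beta=o(D(x))$ as $|x|\to\infty$, and*
$$\int_1^\infty\frac{r^{2\beta}}{H(r)^2}\,\frac{dr}r<\infty.\tag{6}$$

**Corollary 6.** *For every $\beta>0$, no translation invariant MMD on $\mathbb R^d$ metrizes $W_\beta$.*

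### 3.3 The critical order

Define
$$\beta_k=\liminf_{|x|\to\infty}\frac{\log(1+D(x))}{\log|x|}\in[0,1].$$
Our main result shows that this exponent, which involves only measures with one or two atoms, governs all sequences of probability measures.

**Theorem 7.** *Let $k$ be any characteristic kernel of the form (1), and let $\beta>0$.*

*i) $W_\beta$ controls $d_k$ if and only if $\gamma(x)=O(|x|^{2\beta})$ as $|x|\to\infty$.*

*ii) $d_k$ controls $W_\beta$ if $\beta<\beta_k$, and does not if $\beta>\beta_k$.*

*iii) More precisely, $d_k$ controls $W_\beta$ whenever, for some $r_0\geq1$,*
$$\int_{r_0}^\infty\ \sup_{|x|\ge r}\frac{|x|^{2\beta}}{D(x)^2}\ \frac{dr}r<\infty.\tag{7}$$
*This also holds for $\beta=0$.*

*iv) If $k$ is regular, $d_k$ controls $W_\beta$ if and only if (6) holds.*

The test (7) is optimal in the following sense, which includes the case of weak convergence.

**Proposition 8.** *Let $h:[1,\infty)\to(0,\infty)$ be nondecreasing, with $\sup_r h(2r)/h(r)<2$. Let $\beta\ge0$ be such that $r^\beta/h(r)$ is nonincreasing. The following are equivalent:*

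*i) $d_k$ controls $W_\beta$ for every characteristic $k$ such that $D(x)\ge h(|x|)$ for large $|x|$;*

*ii) $\int_1^\infty r^{2\beta-1}h(r)^{-2}\,dr<\infty$.*

For instance, when $0\le\beta<1$, the bound $D(x)\ge c|x|^\beta(\log|x|)^s$ guarantees control of $W_\beta$ exactly when $s>1/2$.

**Example 1.** Let $\gamma(x)=(\sum_l|x_l|^{2a_l})^b$ with $0<a_l\le1$ and $0<b<1$. The formula $u^b=c\int_0^\infty(1-e^{-tu})t^{-1-b}dt$ exhibits $\Lambda$ as a mixture of products of symmetric stable laws, so $k$ is characteristic. Since $\gamma(2x)\le4^b\gamma(x)$, (3) gives $D^2\asymp\gamma$. Hence $\beta_k=b\min_la_l$, and this order is not controlled, by Proposition 5. The Energy Kernels are the case $a_1=\dots=a_d=1$.

**Example 2.** Let $\Lambda(d\xi)=|\xi|^{-d-2\alpha}\log^s(e+1/|\xi|)\,d\xi$ with $0<\alpha<1$ and $s\ge0$. The kernel is regular and $H(r)^2\asymp r^{2\alpha}\log^sr$. Thus $\beta_k=\alpha$, and $W_\alpha$ is controlled if and only if $s>1$.

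**Example 3.** One cannot replace $D$ by $\sqrt\gamma$, even when $\Sigma=0$. Let $d\ge2$ and $R_j=2^{2^j}$, and let $\sigma_j$ be the uniform law on the sphere of radius $1/R_j$. Take for $\Lambda$ the standard Gaussian law plus $\sum_jR_j\sigma_j$. For $R_j\le r\le R_{j+1}$,
$$G(r)^2\asymp R_j+r^2R_j^{-2}\ge r^{2/3},\qquad H(r)^2\asymp R_j+r^4R_j^{-6}\ge r^{4/7}.$$
The last inequality is sharp up to a factor $2$ at $r=R_j^{7/4}$. Spherical averaging, as in Lemma 2, gives $\gamma(x)\asymp G(|x|)^2$ and $D(x)\asymp H(|x|)$. So $\gamma$ grows at least as fast as the variogram of the Energy Kernel of order $1/3$, yet $\beta_k=2/7$.

### 3.4 Kernels of energy type

For $\alpha\in(0,1)$ and a nonnegative measure $\nu$, put
$$t_J(\nu)=\Big(\sum_{j\ge J}\big(2^{j\alpha}\nu(A_j)\big)^2\Big)^{1/2}.$$

**Theorem 9.** *Let $k$ be characteristic and of energy type $\alpha$, so that $\mathcal P_k=\mathcal P^\alpha$.*

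*i) For $\mu_n,\mu\in\mathcal P^\alpha$, $d_k(\mu_n,\mu)\to0$ if and only if $\mu_n\to\mu$ weakly and $\lim_J\limsup_nt_J(\mu_n)=0$.*

*ii) Let $f:\mathbb R^d\to\mathbb R$ be continuous. The map $\mu\mapsto\int f\,d\mu$ is finite and $d_k$-continuous on $\mathcal P^\alpha$ if and only if $\sum_j4^{-j\alpha}\sup_{A_j}f^2<\infty$.*

Convergence for $W_\alpha$ has the same description as in i), with an $\ell^1$ norm in place of the $\ell^2$ norm in $t_J$. This is the whole difference between the two topologies. Related tail conditions of Lorentz type appear in the study of distance covariance by Janson (2019). For other metric properties of $d_\alpha$ itself, see Rosenzweig et al. (2026, Appendix A).

### 3.5 A non asymptotic moment inequality

The positive statements in Theorem 7 ii) and iii) rest on the following inequality.

**Theorem 10.** *Let $k$ be any kernel of the form (1), let $R\ge2$, and let $w:[\sqrt R,\infty)\to[0,\infty)$ be nonincreasing. For all $\mu\in\mathcal P_k$,*
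$$\Big(\int_{|x|\ge R}w(|x|)D(x)\,\mu(dx)\Big)^2\le64e\,d\,\big(d_k^2(\mu,\delta_0)+G(1)^2\big)\int_{\sqrt R}^\infty w(r)^2\,\frac{dr}r.$$

Minkowski's inequality gives $\|\int q(x,\cdot)\,\mu(dx)\|_\Lambda\le\int D\,d\mu$. Theorem 10 reverses it with a logarithmic loss, whatever the arithmetic structure of $\Lambda$.

## 4 Conclusion

**Summary.** The second difference of the variogram determines the critical Wasserstein order of a characteristic translation invariant MMD. At that order, control is decided by (6) for regular kernels. For other kernels, the sufficient test (7) and the necessary conditions of Proposition 5 need not meet, and the only exact criterion we give is Proposition 4.

**Potential applications.** If a learning procedure keeps an MMD loss bounded, its iterates are relatively compact for $W_\beta$ for all $0<\beta<\beta_k$. Formula (3) allows one to check this without computing the spectral measure. Example 2 shows that a logarithmic modification of an Energy Kernel recovers the critical moment.

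## 5 Proofs

### 5.1 Proofs related to Section 2

**Proof of Lemma 2.** i) Let $\theta$ be uniform on the unit sphere and $m(s)=\mathbb E(1-\cos s\theta_1)^2$. Then $D(x)^2=\int m(|x||\xi|)\,\Lambda(d\xi)$. The function $m$ is continuous and positive on $(0,\infty)$, and equivalent to $cs^4$ at $0$. It tends to $3/2$ at infinity by the Riemann–Lebesgue lemma, since $\theta_1$ has a density. Hence $m(s)\ge c(1\wedge s)^4$, which gives regularity.

ii) The same bound on $m$ holds when $\theta_1$ is uniform on $[-1,1]$. Therefore
$$\int_{-a}^aq(x,\xi)^2d\xi=2a\,m(a|x|)\ge c\int_{-a}^a(1\wedge|x||\xi|)^4d\xi.$$
By the layer cake formula, $\Lambda$ is a mixture of Lebesgue measures on such intervals.

iii) Since $\gamma(x)=o(|x|^2)$, we have $\Sigma=0$. Integrate the bound $\gamma(x)\le C(1+|x|^{2\alpha})$ against $\mathcal N(0,r^2\mathrm{Id})$. For $r\ge1$ this gives $\int(1-e^{-r^2|\xi|^2/2})\,d\Lambda\le Cr^{2\alpha}$, so $G(r)\le Cr^\alpha$.

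Now let $L\ge1$ and split the integral defining $\gamma(x)$ at $|\xi|=1/(L|x|)$. Use $q\le|x|^2|\xi|^2/2$ on the inner part and Cauchy–Schwarz on the outer part:
$$\gamma(x)\le\frac{G(L|x|)^2}{2L^2}+D(x)\,G(L|x|).$$
The first term is at most $CL^{2\alpha-2}|x|^{2\alpha}$. For a large fixed $L$ and all large $|x|$, it is at most $\gamma(x)/2$. Then $D(x)\ge c|x|^\alpha$, and (4) concludes. ∎

### 5.2 Proofs related to Section 3

For a finite nonnegative measure $\nu$, set
$$\psi_\nu(\xi)=\int q(x,\xi)\,\nu(dx),\qquad N(\nu)=\|\psi_\nu\|_\Lambda.$$
Taking the real part in (2) gives $N(\nu)\le\|K(\nu)\|$ whenever $K(\nu)$ is defined, with equality for symmetric $\nu$. In particular, $N(\mu)\le d_k(\mu,\delta_0)$ on $\mathcal P_k$. Since $q\ge0$, disjoint Borel sets $B_j$ satisfy
$$\sum_jN(\nu|_{B_j})^2\le N(\nu)^2.\tag{8}$$

#### 5.2.1 Proofs of Subsection 3.2

The next lemma extends the symmetric counterexample of Modeste and Dombry (2024, Proposition 12).

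**Lemma 11.** *Let $\beta\ge0$. If $d_k$ controls $W_\beta$, there is $c>0$ such that $N(\nu)\ge c\int|x|^\beta d\nu$ for every finitely supported nonnegative $\nu$ on $\{|x|\ge1\}$.*

**Proof.** Otherwise there are such measures $\nu_n$ with $\int|x|^\beta d\nu_n=1$ and $N(\nu_n)\to0$. Their masses are at most $1$. Symmetrize $\nu_n$ and put the missing mass at the origin, obtaining $\mu_n\in\mathcal P_k$. Then $d_k(\mu_n,\delta_0)=N(\nu_n)\to0$, whereas $W_\beta(\mu_n,\delta_0)=1$. ∎

**Proof of Proposition 4.** Assume i). Let $\mathcal C$ be the closed convex hull in $L^2(\Lambda)$ of the functions $|x|^{-\beta}q(x,\cdot)$, $|x|\ge1$. Its elements are nonnegative and, by Lemma 11, have norm at least $c$. The element $g_0$ of minimal norm satisfies $\langle f,g_0\rangle_\Lambda\ge\|g_0\|_\Lambda^2\ge c^2$ for all $f\in\mathcal C$. Thus ii) holds with $g=g_0/c^2$.

Assume ii), and let $g_\varepsilon=g\mathbf 1_{\{|\xi|\le\varepsilon\}}$. For all $x$,
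$$\langle q(x,\cdot),g-g_\varepsilon\rangle_\Lambda\le2\|g\|_\Lambda\,\Lambda(|\xi|>\varepsilon)^{1/2}<\infty.$$
Since $\beta>0$, there is $R_\varepsilon$ such that
$$|x|^\beta\le2\langle q(x,\cdot),g_\varepsilon\rangle_\Lambda,\qquad|x|\ge R_\varepsilon.\tag{9}$$
Integrating gives $\int_{|x|\ge R_\varepsilon}|x|^\beta d\mu\le2\|g_\varepsilon\|_\Lambda\,d_k(\mu,\delta_0)$. As $\|g_\varepsilon\|_\Lambda\to0$ when $\varepsilon\to0$, iii) follows.

Assume iii), with $\beta\ge0$. Taking singletons shows that $\mathcal P_k\subset\mathcal P^\beta$. If $d_k(\mu_n,\mu)\to0$, the sequence $(\mu_n)$ is relatively compact for $W_\beta$. By (2) and Fatou's lemma, every limit point $\nu$ satisfies $\|\hat\nu-\hat\mu\|_\Lambda=0$. Characteristic functions are continuous and $\Lambda$ has full support, so $\nu=\mu$. This proves i). ∎

**Proof of Proposition 5.** By (9), $|x|^\beta\le2\|g_\varepsilon\|_\Lambda D(x)$ for $|x|\ge R_\varepsilon$. This proves the first claim. Together with (4), it forces $\beta<1$.

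For (6) we use a discrete argument of Hardy type. Put
$$u_j=H(2^j)^2,\qquad c_j=\frac{2^{j\beta}}{u_j},\qquad\nu=\sum_{j=0}^nc_j\delta_{2^je_1},\qquad S=\int|x|^\beta d\nu=\sum_{j=0}^n\frac{4^{j\beta}}{u_j}.$$
We have $q(2^je_1,\cdot)\le2(a_j+b_j)$, where $a_j=\mathbf 1_{\{2^j|\xi|>1\}}$ and $b_j=4^j|\xi|^2\mathbf 1_{\{2^j|\xi|\le1\}}$. For $i\le j$, $a_ia_j=a_i$ and $b_ib_j=4^{i-j}b_j^2$. Hence $\langle a_i,a_j\rangle_\Lambda\le u_i$ and $\langle b_i,b_j\rangle_\Lambda\le4^{i-j}u_j$. It follows that
$$N(\nu)^2\le16\sum_{i\le j\le n}c_ic_j(u_i+4^{i-j}u_j)=16\sum_{i\le j\le n}\big(c_j2^{i\beta}+c_i4^{i-j}2^{j\beta}\big)\le CS.$$
The last step sums one geometric series over $i$ and the other over $j$, using $0<\beta<2$. Lemma 11 now gives $c^2S^2\le CS$. So $S$ is bounded independently of $n$, that is,
$$\sum_{j\ge0}4^{j\beta}H(2^j)^{-2}<\infty.\tag{10}$$
Since $H$ is nondecreasing, (10) is equivalent to (6). ∎

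Corollary 6 is proved after Theorem 7.

#### 5.2.2 Proof of Theorem 10

We first bound a total sensitivity, in the sense of Langberg and Schulman (2010). We then use it as leverage scores are used in the change of density of Lewis (1978). For trigonometric families on finite groups, polylogarithmic sensitivity bounds appear in Maalouf et al. (2022), and sparsifiers of logarithmic size in Basu et al. (2026). The argument below uses none of these results.

**Lemma 12.** *Let $\nu$ be a probability measure on $\{|x|\le L\}$, with $L\ge2$. There is a measurable function $\tau\ge0$ with $\int\tau\,d\nu\le8e\,d\log L$ such that*
$$q(x,\xi)\le\tau(x)\big(\psi_\nu(\xi)+L^{-2}\big),\qquad x\in\mathbb R^d,\ |\xi|\le1.$$

**Proof.** Write $\psi=\psi_\nu$. For $t\ge0$, define
$$V_t(\eta)=|\eta|^2+t\psi(\eta),\qquad Z(t)=\int_{\mathbb R^d}e^{-V_t(\eta)}d\eta,\qquad p_t=\frac{e^{-V_t}}{Z(t)},$$
and $Q_t(x)=\int q(x,\eta)p_t(\eta)\,d\eta$. The identity
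$$q(x,\eta+\xi)+q(x,\eta-\xi)=2q(x,\eta)+2q(x,\xi)-2q(x,\eta)q(x,\xi)$$
and the parallelogram law give $V_t(\eta+\xi)+V_t(\eta-\xi)\le2V_t(\eta)+2V_t(\xi)$.

Consider the affinity $a=\int\sqrt{p_t(\eta)p_t(\eta+\xi)}\,d\eta$. By a change of variable, it is unchanged when $\xi$ is replaced by $-\xi$. Averaging the two expressions and using convexity of the exponential,
$$a\ge\frac1{Z(t)}\int\exp\Big(-\frac{V_t(\eta)}2-\frac{V_t(\eta+\xi)+V_t(\eta-\xi)}4\Big)d\eta\ge e^{-V_t(\xi)/2}.$$

Since $\sqrt{2q(x,\xi)}=|1-e^{ix\cdot\xi}|$, the triangle inequality gives
$$\sqrt{q(x,\xi)}\le\sqrt{q(x,\eta)}+\sqrt{q(x,\eta+\xi)}.$$
Multiply by $\sqrt{p_t(\eta)p_t(\eta+\xi)}$ and integrate in $\eta$. Cauchy–Schwarz, applied to each term, yields $a\sqrt{q(x,\xi)}\le2\sqrt{Q_t(x)}$. For $|\xi|\le1$ we obtain
$$q(x,\xi)\,e^{-t\psi(\xi)}\le4e\,Q_t(x).$$

Set $T=L^2$ and $\tau(x)=4e\int_0^TQ_t(x)\,dt$. The inequality $1-e^{-u}\ge u/(1+u)$ gives $\int_0^Te^{-t\psi}dt\ge(\psi+1/T)^{-1}$. Integrating the last display over $[0,T]$ therefore proves the pointwise bound.

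Finally, $\int Q_t\,d\nu=\int\psi\,p_t\,d\eta=-Z'(t)/Z(t)$. Hence $\int\tau\,d\nu=4e\log(Z(0)/Z(T))$. As $\psi(\eta)\le L^2|\eta|^2/2$, we have
$$Z(T)\ge(1+L^4/2)^{-d/2}Z(0)\ge L^{-2d}Z(0),$$
which gives the bound on $\int\tau\,d\nu$. ∎

**Lemma 13.** *Let $\nu$ be a nonnegative measure of finite mass $m$ on $\{|x|\le L\}$, with $L\ge2$. Then*
$$\Big(\int D\,d\nu\Big)^2\le16e\,d\,(\log L)\big(N(\nu)^2+G(1)^2m^2\big).$$

**Proof.** By homogeneity, assume $m=1$. Let $D_0(x)^2=\int_{|\xi|\le1}q(x,\xi)^2\Lambda(d\xi)$, so that $D\le D_0+2G(1)$. By Lemma 12,
$$D_0(x)^2\le\tau(x)\int_{|\xi|\le1}q(x,\xi)\big(\psi_\nu(\xi)+L^{-2}\big)\Lambda(d\xi).$$
Take square roots, integrate against $\nu$ and apply Cauchy–Schwarz. Using $\psi_\nu(\xi)\le L^2|\xi|^2/2$, we get
$$\Big(\int D_0\,d\nu\Big)^2\le8e\,d\,(\log L)\int_{|\xi|\le1}\psi_\nu(\psi_\nu+L^{-2})\,d\Lambda\le8e\,d\,(\log L)\big(N(\nu)^2+\tfrac12G(1)^2\big).$$
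The claim follows from $(\int D\,d\nu)^2\le2(\int D_0\,d\nu)^2+8G(1)^2$ and $e\,d\log L\ge1$. ∎

**Proof of Theorem 10.** Let $R_j=R^{2^j}$ for $j\ge-1$. For $j\ge0$, let $\mu_j$ be the restriction of $\mu$ to $\{R_j\le|x|<R_{j+1}\}$ and $m_j$ its mass. By monotonicity of $w$, Lemma 13 and Cauchy–Schwarz, the left-hand side is at most
$$\Big(\sum_{j\geq0}w(R_j)\int D\,d\mu_j\Big)^2\le16e\,d\,\Big(\sum_{j\geq0}w(R_j)^2\log R_{j+1}\Big)\sum_{j\geq0}\big(N(\mu_j)^2+G(1)^2m_j^2\big).$$
By (8), the last sum is at most $d_k^2(\mu,\delta_0)+G(1)^2$. Moreover $\log R_{j+1}=4\log(R_j/R_{j-1})$, so
$$w(R_j)^2\log R_{j+1}\le4\int_{R_{j-1}}^{R_j}w(r)^2\,\frac{dr}r.$$
Summing over $j$ completes the proof. ∎

#### 5.2.3 Proofs of Subsection 3.3

Fix continuous functions $\chi_J:\mathbb R^d\to[0,1]$ equal to $1$ on $\{|x|\le2^J\}$ and to $0$ on $\{|x|\ge2^{J+1}\}$. Write $\nu^J=(1-\chi_J)\nu$.

**Lemma 14.** *If $\mu_n,\mu\in\mathcal P_k$ and $\mu_n\to\mu$ weakly, then for each fixed $J$,*
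$$d_k(\mu_n,\mu)=\|K(\mu_n^J)-K(\mu^J)\|+o(1).$$

**Proof.** The function $\chi_J(x)\chi_J(y)k(x,y)$ is bounded and continuous. The measures $\mu_n\otimes\mu_n$ and $\mu_n\otimes\mu$ converge weakly to $\mu\otimes\mu$. By (2), $\|K(\chi_J\mu_n)-K(\chi_J\mu)\|\to0$. ∎

**Lemma 15.** *If $k$ is characteristic and regular, there are $j_0$ and $C$ such that every finite nonnegative $\nu$ satisfies*
$$\sum_{j\ge j_0}H(2^j)^2\nu(A_j)^2\le CN(\nu)^2.$$

**Proof.** Let $g_j(\xi)=(1\wedge2^{j+1}|\xi|)^2$, so that $\|g_j\|_\Lambda\le4H(2^j)$. For $x\in A_j$ we have $q(x,\cdot)\le2g_j$. For large $j$, regularity then gives
$$cH(2^j)^2\le D(x)^2\le2\langle q(x,\cdot),g_j\rangle_\Lambda.$$
Integrating over $A_j$ yields $cH(2^j)\nu(A_j)\le8N(\nu|_{A_j})$. Square, sum and use (8). ∎

**Proof of Theorem 7.** i) Suppose $\gamma(x)=O(|x|^{2\beta})$. Then $\mathcal P^\beta\subset\mathcal P_k$, and every $\nu\in\mathcal P^\beta$ satisfies
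$$\|K(\nu^J)\|\le\int\sqrt{2\gamma}\,d\nu^J\le C\int_{|x|\ge2^J}|x|^\beta d\nu.$$
If $W_\beta(\mu_n,\mu)\to0$, apply Lemma 14 and let $n\to\infty$, then $J\to\infty$. This gives $d_k(\mu_n,\mu)\to0$.

Conversely, suppose $|x_n|\to\infty$ and $\gamma(x_n)/|x_n|^{2\beta}\to\infty$. For large $n$, put $p_n=(2\gamma(x_n))^{-1/2}$ and $\mu_n=(1-p_n)\delta_0+p_n\delta_{x_n}$. Then $W_\beta(\mu_n,\delta_0)\to0$ and $d_k(\mu_n,\delta_0)=1$.

iii) The function $w(r)=\sup_{|x|\ge r}|x|^\beta/D(x)$ is nonincreasing and, by (7), finite for large $r$. For large $|x|$ we have $|x|^\beta\le w(|x|)D(x)$. Theorem 10 shows that every $d_k$-bounded set satisfies (5). Proposition 4 concludes.

ii) If $\beta<\beta_k$, then $D(x)\ge|x|^{\beta+\varepsilon}$ for some $\varepsilon>0$ and all large $|x|$, so (7) holds. If $\beta>\beta_k$, then $D(x_n)\le|x_n|^\beta$ along a sequence tending to infinity, and Proposition 5 excludes control.

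iv) Necessity is Proposition 5. Conversely, for $J\ge j_0$, Cauchy–Schwarz and Lemma 15 give
$$\int_{|x|\ge2^J}|x|^\beta d\mu\le C\,d_k(\mu,\delta_0)\Big(\sum_{j\ge J}4^{j\beta}H(2^j)^{-2}\Big)^{1/2}.$$
Under (6), the series (10) converges, and Proposition 4 applies. ∎

**Proof of Corollary 6.** Suppose a translation invariant MMD metrizes $W_\beta$. Then $x\mapsto K(\delta_x)$ is continuous, so the kernel is continuous and may be taken of the form (1). It is characteristic, since the MMD separates measures. Theorem 7 i) and (3) give $D(x)\le\sqrt{2\gamma(x)}=O(|x|^\beta)$. This contradicts Proposition 5. ∎

**Proof of Proposition 8.** That ii) implies i) follows from Theorem 7 iii).

Suppose ii) fails, so that $\sum_i4^{i\beta}h(2^i)^{-2}=\infty$. Take $\Sigma=0$ and $\Lambda=\Lambda_1+\Lambda_2$, where
$$\Lambda_1=\frac12\sum_{l=1}^d\sum_{j\ge0}h(2^j)^2\big(\delta_{\pi2^{-j}e_l}+\delta_{-\pi2^{-j}e_l}\big).$$
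The growth assumption on $h$ gives $\int|\xi|^2d\Lambda_1<\infty$. Following Modeste and Dombry (2024, Remark 15), let $\Lambda_2$ be a finite, symmetric, purely atomic measure whose atoms are the nonzero points of $\bigcup_m2\pi2^{-m}\mathbb Z^d$. Then $k$ is characteristic.

For large $|x|$, choose $j$ and $l$ with $2^{j-1}<|x_l|=\max_i|x_i|\le2^j$. Then $q(x,\pi2^{-j}e_l)\ge1$, so $D(x)\ge h(2^j)\ge c\,h(|x|)$. Multiplying $\Lambda$ by a constant does not affect control. It therefore suffices to show that this $d_k$ does not control $W_\beta$.

Put
$$c_i=\frac{2^{i\beta}}{h(2^i)^2}\mathbf 1_{\{m\le i\le n\}},\qquad\nu=\sum_ic_i\delta_{2^ie_1},\qquad S=\int|x|^\beta d\nu=\sum_ic_i^2h(2^i)^2.$$
The quantity $q(2^ie_1,\pi2^{-j}e_l)$ vanishes if $l\ne1$ or $i>j$, and is at most $5\cdot4^{i-j}$ otherwise. Since $h(2^j)\le2^{j-i}h(2^i)$ for $i\le j$,
$$h(2^j)\,\psi_\nu(\pi2^{-j}e_1)\le5\sum_{i\le j}2^{i-j}c_ih(2^i).$$
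Young's convolution inequality gives $\|\psi_\nu\|_{\Lambda_1}\le10\sqrt S$.

At each atom $\xi$ of $\Lambda_2$, $q(2^ie_1,\xi)=0$ for large $i$. By dominated convergence, $\varepsilon_m=\sup_{i\ge m}\|q(2^ie_1,\cdot)\|_{\Lambda_2}\to0$. Also $\|\psi_\nu\|_{\Lambda_2}\le\varepsilon_m\sum_ic_i\le\varepsilon_mS$. Hence
$$N(\nu)/S\le10S^{-1/2}+\varepsilon_m.$$
Choosing $m$ and then $n$ large makes this ratio arbitrarily small. By Lemma 11, $d_k$ does not control $W_\beta$. ∎

#### 5.2.4 Proof of Theorem 9

We first bound the embedding from above. Let $1\le s=|x|\le t=|y|$ and $r=\sqrt{st}$. Split the integral (1) at $|\xi|=1/r$ and apply Cauchy–Schwarz to each part. By Lemma 2 iii),
$$|k(x,y)|\le\frac srG(r)\sqrt{2\gamma(y)}+2G(r)\sqrt{2\gamma(x)}\le C(st)^\alpha(s/t)^\varepsilon,$$
where $\varepsilon=\min(\alpha,1-\alpha)/2$. Thus $|k|\le C2^{(i+j)\alpha-\varepsilon|i-j|}$ on $A_i\times A_j$. By (2) and Young's inequality,
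$$\|K(\nu)\|\le Ct_0(\nu)\tag{11}$$
for every nonnegative $\nu$ on $\{|x|\ge1\}$ with a finite moment of order $\alpha$. Combining (11) with Lemmas 2 and 15, we obtain
$$c\,t_{J+1}(\nu)\le\|K(\nu^J)\|\le C\,t_J(\nu),\qquad\nu\in\mathcal P^\alpha,\ J\ge j_0.\tag{12}$$
Note also that $t_J(\mu)\to0$ for each fixed $\mu\in\mathcal P^\alpha$.

**First point.** By Lemma 2, $\beta_k=\alpha>0$. So $d_k$-convergence implies weak convergence, by Theorem 7. Under weak convergence, Lemma 14 and (12) give
$$c\limsup_nt_{J+1}(\mu_n)-Ct_J(\mu)\le\limsup_nd_k(\mu_n,\mu)\le C\limsup_nt_J(\mu_n)+Ct_J(\mu).$$
Letting $J\to\infty$ proves both implications.

**Second point.** If the series converges, Cauchy–Schwarz gives $\int|f|\,d\nu^J\le C_f\,t_J(\nu)$. Since $\chi_Jf$ is bounded and continuous, the first point gives the required continuity.

If the series diverges, choose $x_j\in A_j$ with $|f(x_j)|\ge\frac12\sup_{A_j}|f|$. After replacing $f$ by $-f$ if necessary, the numbers $b_j=2^{-j\alpha}\max(f(x_j),0)$ satisfy $S_n=\sum_{j\le n}b_j^2\to\infty$. For large $n$, put
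$$\nu_n=S_n^{-1}\sum_{j\le n}2^{-j\alpha}b_j\delta_{x_j}.$$
Then $\int f\,d\nu_n=1$, $t_0(\nu_n)=S_n^{-1/2}$ and $\nu_n(\mathbb R^d)\le CS_n^{-1/2}$. Complete $\nu_n$ to a probability measure $\mu_n$ by adding mass at the origin. By (11), $d_k(\mu_n,\delta_0)\to0$, whereas $\int f\,d\mu_n\to f(0)+1$. ∎
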